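# What gets chosen when nothing is good

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker researches alternatives of unknown binary quality, one noisy signal at a time, and must eventually take one of them. She discounts the future and pays a positive fee per signal, as in Austen-Smith and Martinelli (2018). We ask which alternative she ends up with if none is good. With two alternatives, we solve for the direction of research at every deadline and signal quality: it is optimal to research the alternative whose log odds are farther from a fixed pivot, leaving the other as a fallback. With three or more alternatives and no deadline, we let the fee $c$ and impatience vanish in fixed proportion. If nothing is good then, with probability tending to one, every optimal plan researches each rejected alternative on the order of $\log(1/c)$ times, and the chosen one only on the order of $\log\log(1/c)$ times. We find the final beliefs, the second order term of the value function, and an index that selects the fallback. For generic priors, each alternative, even the least promising, is the fallback along some sequence of vanishing costs.

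## 1 Introduction

Someone has to pick from a short list, and can buy inconclusive evidence about one entry at a time before doing so. It may be that every entry is bad. She cannot be sure of that, and she has to pick anyway. For instance:

- (Hiring) A firm must fill a post, and all the applicants are unsuitable.
- (Policy search) A committee must report a proposal, and none of the available ones would work.
- (Nest search) A swarm must move, and every site in range is poor.

Which entry is picked, and how carefully has it been examined? We study this question in the model of Austen-Smith and Martinelli (2018), henceforth ASM, from whom we take the three applications. The choice is immaterial when everything is bad, but the time spent making it is not. The quick way to finish is to set one alternative aside and rule out the rest. We call that alternative the *fallback*.

With two alternatives we obtain an exact rule. Let $c>0$ be the fee, $\delta$ the discount factor, and $\kappa=c/(1-\delta+c)$. Whenever research is worthwhile, it is optimal to research the alternative whose log odds are farther from $\log\sqrt\kappa$ (theorem 4.1). ASM derive the boundary between researching the first and the second alternative two periods before the deadline, and observe that with two alternatives it does not involve the quality of information. We show that it does not involve the horizon either. The reason is a symmetry between optimistic and pessimistic beliefs.

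With $n\ge3$ alternatives we study the problem without a deadline, as $c$ and $1-\delta$ vanish with $\kappa$ fixed. The pivot then collapses. If nothing is good, every optimal plan leaves the fallback at odds of roughly
$$\frac{\kappa}{(n-2)\log(1/c)},$$
and drives the odds of all the other alternatives down to order $c$ (theorem 5.1). This adds a term of order $c\log\log(1/c)$ to the decision maker's loss. The fallback is selected by an index that is periodic in the prior log odds. As a result, the alternative with the lowest prior can be chosen with probability arbitrarily close to one (corollary 5.1).

The results touch three lines of work.

1. *Directed learning.* ASM characterize optimal research with up to two periods left, and partially with three. The closest antecedent of theorem 4.1 is Ke and Villas-Boas (2019). Their baseline model has two alternatives, Brownian signals, an outside option, and neither a deadline nor discounting. With a weak outside option, they find that the worse alternative is researched at low beliefs and the better one at high beliefs. A related dichotomy appears in Bechhofer and Kulkarni (1982). We treat discrete signals, fees, discounting and arbitrary deadlines together. We use the fact, familiar from Feldman (1962) and Castañón (1995), that under symmetric noise good news about one alternative acts like bad news about its rival.

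2. *Search for a good alternative.* Keeping an unopened box as a backup is central to Pandora's problem with optional inspection (Guha et al., 2008; Doval, 2018). Inspection there is conclusive, so the question of how far to research the backup does not arise. With noisy signals and an unlimited supply of alternatives, Chandrasekaran and Karp (2014) and Katehakis et al. (2026) show that sampling the most promising alternative is optimal for reaching a posterior target. In their setting something good always exists. Our upper bound combines their sampling order with a backup.

3. *Sequential design with small costs.* First order theory begins with Chernoff (1959). Keener (1984) and, for multiple testing, Liu and Song (2026) give second order results. Our problem has several correct answers in some states of the world. For such problems, Degenne and Koolen (2019) obtain the first order sample complexity and explain why one should stick to a single answer, which they select by an arbitrary order. The leading term of our expansion is what their theory suggests. Our contribution is the next term, and the finer analysis that tells when the optimal plan commits and to which answer.

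Sections 2 and 3 set up the problem. Section 4 treats two alternatives and section 5 treats three or more. Section 6 gives an example and section 7 concludes. The lemmata are proved in the appendix.

## 2 The exploration problem

There are $n\ge2$ alternatives with independent qualities $\omega_i\in\{0,1\}$, and $p_i\in(0,1)$ is the probability that $\omega_i=1$. In each period the decision maker (DM) either stops and chooses an alternative $a$, receiving $\omega_a$, or pays $c>0$ for a binary signal about one alternative. Signals are conditionally independent, and each equals the true quality with probability $q\in(1/2,1)$. The discount factor is $\delta\in(0,1)$.

Let $W_k(p)$ be the value with $k$ research periods left, and $W_k^i(p)$ the value of researching $i$ first. Then $W_0(p)=\max_ip_i$ and
$$W_k=\max\{W_0,W_k^1,\dots,W_k^n\},\qquad W_k^i(p)=-c+\delta\left[q_i^+W_{k-1}(p^{i+})+q_i^-W_{k-1}(p^{i-})\right],$$
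where $q_i^\pm$ are the probabilities of good and bad news about $i$, and $p^{i\pm}$ are the resulting beliefs. The value without a deadline, $V=W_\infty$, solves the same equation with $\infty-1=\infty$ and is the uniform limit of $W_k$ (ASM, theorem 3.1 and corollary 3.1). The research area is $R_k=\{p:W_k(p)>W_0(p)\}$.

We write $\ell_i=p_i/(1-p_i)$ for the odds and $x_i=\log\ell_i$ for the log odds, ordered as $x_{[1]}\ge\dots\ge x_{[n]}$. Put
$$\lambda=\frac q{1-q},\qquad h=\log\lambda,\qquad I=(2q-1)h,\qquad \varepsilon=1-\delta+c,\qquad\kappa=\frac c\varepsilon\in(0,1).$$
A signal about $i$ moves $x_i$ by $\pm h$. The mean step is $I$ if $i$ is good and $-I$ if it is bad. Finally, $\pi_0=\prod_i(1-p_i)$ is the probability that nothing is good.

Limits are taken as $\varepsilon\to0$ with $n,q,\kappa$ and $p$ fixed, so that $c=\kappa\varepsilon$ and $\delta=1-(1-\kappa)\varepsilon$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on these fixed quantities, but not on the plan.

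## 3 Regret formulation

Suppose there is no deadline. Given a plan, let $N_i$ be the number of signals taken about $i$ and let $T=\sum_iN_i$. Let $X_i$ and $\Lambda_i=e^{X_i}$ be the final log odds and odds. Write $P_\omega$ and $E_\omega$ for probability and expectation given $\omega$, so that $P_0$ refers to the state in which nothing is good. Let $e_i$ be the state in which only $i$ is good. State $\omega$ has prior probability $\pi_0\ell^\omega$, where $\ell^\omega=\prod_i\ell_i^{\omega_i}$.

Call $\{\omega\ne0,\ \omega_a=0\}$ an *error*. Let $w_0=\kappa$, let $w_\omega=1$ for $\omega\neq0$, and let $D=\sum_{t=0}^{T-1}\delta^t$. Since $1-\delta^T=(1-\delta)D$, the payoff of a plan falls short of the full information payoff $1-\pi_0$ by the *regret*
$$E\left[\varepsilon w_\omega D+\delta^T\mathbf 1\{\text{error}\}\right].\tag{1}$$
Put $M=I/\varepsilon$ and $L=\log M$. Let $\rho$ be the regret multiplied by $M/\pi_0$. Its undiscounted counterpart is
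$$J=\sum_\omega\ell^\omega\left[w_\omega I\,E_\omega T+M\,P_\omega(\text{error})\right]\ \ge\ \rho .$$
A plan is *regular* if $E_\omega T<\infty$ for all $\omega$.

**Lemma 3.1.** *(i) There is $C$, independent of $p$, such that $0\le1-\pi_0-V(p)\le C\varepsilon L$ for all small $\varepsilon$. (ii) For small $\varepsilon$, every optimal plan is regular and satisfies $J\le\rho+o(1)$.*

Only finitely many beliefs can be reached in $t$ periods, and $1-\pi_0>\max_ip_i$ at each of them. Part (i) therefore implies that, for any fixed $t$, optimal plans have $T>t$ surely once $\varepsilon$ is small.

We use two standard identities for regular plans. First, for $Y$ determined by the history at stopping,
$$\ell^\omega E_\omega[Y]=E_0[\Lambda^\omega Y].\tag{2}$$
Second, with $\psi(u)=e^u-u-1\ge\max\{0,-u-1\}$,
$$I\,E_\omega N_j=E_\omega\left[(2\omega_j-1)(X_j-x_j)\right]=E_\omega\,\psi\big((1-2\omega_j)(X_j-x_j)\big).\tag{3}$$
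The first equality in (3) is Wald's identity. The second holds because $\exp((1-2\omega_j)(X_j-x_j))$ is the likelihood ratio for reversing $\omega_j$, and so has mean one. These identities express sampling costs through final beliefs, as in Morris and Strack (2019).

## 4 The fallback with two alternatives

In this section $n=2$. Measure log odds from the pivot $\log\sqrt\kappa$, in units of one signal:
$$y_i=\frac{x_i-\log\sqrt\kappa}{h}.$$
We call $|y_i|$ the *index* of alternative $i$. We have:

**Theorem 4.1.** *Let $n=2$, $\{i,j\}=\{1,2\}$ and $k\in\{1,2,\dots,\infty\}$.*

*(i) If $|y_i|\ge|y_j|$, then $W_k^i(p)\ge W_k^j(p)$.*

*(ii) If $|y_i|\ge|y_j|+1$, then researching $j$ is not optimal.*

*(iii) The research area $R_k$ is invariant under $(\ell_1,\ell_2)\mapsto(\kappa/\ell_2,\kappa/\ell_1)$.*

When $p_1\neq p_2$, the top alternative has the weakly larger index exactly when $\ell_1\ell_2\ge\kappa$, that is, when
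$$(1-\delta+c)\,p_1p_2\ \ge\ c\,(1-p_1)(1-p_2).$$
This is the two period condition $B(p)\ge0$ of ASM. If exactly one alternative is good, the two kinds of research are equivalent. Researching the top alternative tends to widen the lead when both are good, and researching the second tends to widen it when both are bad. The inequality compares the expected cost of delay in these two states.

We prove the theorem through three lemmata. Let $s=y_1+y_2$, $d=y_1-y_2$ and $\beta=\delta\sqrt{q(1-q)}$. Define the rescaled option value
$$\Omega_k(s,d)=\frac{(1-\kappa)\,(W_k(p)-W_0(p))}{\sqrt{p_1(1-p_1)\,p_2(1-p_2)}} .$$
The first lemma shows that the DM only decides whether $s$ and $d$ move together or in opposite directions.

**Lemma 4.1.** *On the scale of $\Omega_k$, the gains $W_k^1-W_0$ and $W^2_k-W_0$ equal, respectively,*
$$f(s)+g(d)+\beta\left[\Omega_{k-1}(s+1,d+1)+\Omega_{k-1}(s-1,d-1)\right],$$
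$$f(s)+g(d)+\beta\left[\Omega_{k-1}(s+1,d-1)+\Omega_{k-1}(s-1,d+1)\right].$$
*The functions $f$ and $g$ are even and strictly decreasing on $[0,\infty)$. Moreover $f<0$, $f(s)\to-\infty$ as $s\to\infty$, and $g(d)<0$ for $d\ge1$.*

We next establish supermodularity in $(|s|,|d|)$. The usual order is unsuitable because $u\mapsto|u-1|$ is not monotone, so we use a weaker one. For $u,u'\ge0$, write $u\preceq u'$ if $u\le u'$ and at least one of $u'-u$ and $u'+u$ is an even integer.

**Lemma 4.2.** *For $0\le k\le\infty$, the function $\Omega_k$ is even in each argument and nonincreasing along $\preceq$ in each argument. If $s\preceq s'$ and $d\preceq d'$, then*
$$\Omega_k(s,d)+\Omega_k(s',d')\ \ge\ \Omega_k(s',d)+\Omega_k(s,d').\tag{4}$$

**Lemma 4.3.** *If $s,d\ge0$ and $\Omega_k(s,d)>0$, then (4) is strict for $s'=s+2$, $d'=d+2$.*

*Proof of theorem 4.1.* Changing the sign of $s$ or of $d$ exchanges the two indices. By evenness it also exchanges the two expressions in lemma 4.1. So we may assume $s,d\ge0$, in which case $|y_1|-|y_2|=\min\{s,d\}$. Since $|s-1|\preceq s+1$ and $|d-1|\preceq d+1$, inequality (4) gives $W_k^1\ge W_k^2$, with equality if $s=0$ or $d=0$. This proves (i).

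For (ii), let $s,d\ge1$ and suppose researching 2 is optimal. Then $W_k^1\ge W_0$ by (i). Since $f(s)+g(d)<0$, monotonicity forces $\Omega_{k-1}(s-1,d-1)>0$. Lemma 4.3 now gives $W_k^1>W_k^2$, a contradiction.

The map in (iii) is $(s,d)\mapsto(-s,d)$, and $R_k=\{\Omega_k>0\}$. □

Label the alternatives so that $y_1$ is at least as close to the integers as $y_2$. Research does not change these distances. The *index plan* stops outside the research area, and otherwise researches the alternative with the larger index, taking alternative 2 in a tie. It is optimal by theorem 4.1, although other plans may be optimal too.

**Corollary 4.1.** *(i) Under the index plan, alternative 1 is never researched again once $|y_1|\le1/2$. (ii) Suppose there is no deadline and $\ell_1,\ell_2\ge\sqrt\kappa$. With $P_0$-probability tending to one as $\varepsilon\to0$, the index plan chooses alternative 1, at final odds within a factor $\sqrt\lambda$ of $\sqrt\kappa$.*

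*Proof.* If $|y_1|\le1/2$, the labeling gives $|y_1|\le|y_2|$ at every attainable $y_2$. This proves (i).

For (ii), run the research rule forever. Its path does not depend on $\varepsilon$. Under $P_0$, an alternative researched infinitely often drifts to $-\infty$ in unit steps from $y_i\ge0$, so it is at some point researched with $|y_i|\le1/2$. By (i), that alternative must be 2. At that moment $|y_1|\le|y_2|\le1/2$, so $y_1$ never moves again, and eventually $y_2<y_1$ forever. Since $T\to\infty$ as $\varepsilon\to0$, the claim follows. □

## 5 The fallback with three or more alternatives

Now let $n\ge3$, with no deadline. To see what changes, suppose the DM sets an alternative aside at odds $\Lambda$, and count costs in the units of $J$. Bringing it down to that level costs $-\kappa\log\Lambda$ plus a constant. If it is the only good alternative, she goes on to rule out $n-1$ rivals when one confirmation would have sufficed, at an expected extra cost of about $(n-2)L\Lambda$. For a rejected alternative, the corresponding cost is that of an error, $M\Lambda$. The two totals are minimized at
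$$\theta=\frac{\kappa}{(n-2)L}\qquad\text{and}\qquad\zeta=\frac\kappa M=\frac cI .$$
Log odds move in steps of $h$, so these targets usually cannot be hit exactly. Define
$$\gamma(u)=\min_{m\in\mathbb Z}\psi(u+mh),\qquad\Gamma_i=\gamma(x_i-\log\theta)-\gamma(x_i-\log\zeta).$$
The *fallback index* $\Gamma_i$ is low if $i$ can come close to $\theta$ but not to $\zeta$. We have:

**Theorem 5.1.** *Fix $n\ge3$, $q$, $\kappa\in(0,1)$ and $p\in(0,1)^n$. Suppose there is no deadline, and let $\varepsilon\to0$, with $L=\log(I/\varepsilon)$.*

*(i) The value is*
$$V(p)=1-\pi_0-\frac{(1-\pi_0)\,\varepsilon L+\pi_0\,c\,\big[(n-1)L+\log L\big]}{I}+O(\varepsilon).$$

*(ii) Under any optimal plans, with $P_0$-probability tending to one,*
$$\theta/\lambda<\Lambda_a<\lambda\theta\qquad\text{and}\qquad\zeta/\lambda<\Lambda_j<\lambda\zeta\quad\text{for all }j\ne a .$$
*Moreover, $IN_a/\log L\to1$ and $IN_j/L\to1$ for the rejected alternatives $j$, in $P_0$-probability.*

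*(iii) Under any optimal plans, $\Gamma_a-\min_i\Gamma_i\to0$ in $P_0$-probability.*

Parts (ii) and (iii) concern payoff differences of order $\varepsilon$, which the remainder in (i) hides. We therefore prove bounds whose gap is small when all the priors are small, and then show that optimal plans reach such beliefs quickly.

Define
$$\Theta(x)=\sum_ix_i-(n-1)\log\zeta-\log\theta+n,\qquad\Pi(x)=\sum_{\omega\ne0}\ell^\omega,\qquad Q(x)=\ell_{[1]}(x_{[1]}-x_{[2]}),$$
and let $F=\kappa\Theta+L\Pi-Q$. Measure the distance of the final beliefs from their targets by
$$S=\psi(X_a-\log\theta)+\sum_{j\ne a}\psi(X_j-\log\zeta).$$
Since $X_i\in x_i+h\mathbb Z$,
$$S\ \ge\ S^*:=\sum_j\gamma(x_j-\log\zeta)+\min_i\Gamma_i .$$
The number $S^*$ is bounded in $\varepsilon$, and is the same at all beliefs reachable from $p$.

In the next two lemmata, $A\ge1$ is any bound on the prior odds. The constant $C_A$ depends only on $A,n,q,\kappa$.

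**Lemma 5.1.** *Every regular plan satisfies*
$$J\ \ge\ F(x)+\kappa S^*+\kappa E_0\min\{S-S^*,1\}-C_A\Pi(x)-o(1).$$

**Lemma 5.2.** *Some regular plan satisfies $J\le F(x)+\kappa S^*+C_A\Pi(x)+o(1)$.*

An optimal plan minimizes $\rho$. By lemma 3.1 and $\rho\le J$, it minimizes $J$ up to $o(1)$. Hence, for optimal plans,
$$|J-F(x)-\kappa S^*|\le C_A\Pi(x)+o(1),\tag{5}$$
$$\kappa E_0\min\{S-S^*,1\}\le2C_A\Pi(x)+o(1).\tag{6}$$

The last lemma says that the DM does not linger while some alternative remains moderately promising.

**Lemma 5.3.** *Let $0<\eta<\ell_{[1]}<A$ with $A\ge1$, and let $\sigma$ be the first date at which the highest odds lie outside $(\eta,A)$. There is $C$ such that, for any optimal plans and every $t\ge1$, $\limsup_{\varepsilon\to0}P_0(\sigma>t)\le C/t$.*

*Proof of theorem 5.1.* By (5) and lemma 3.1,
$$\rho=\kappa[(n-1)L+\log L]+L\Pi+O(1).$$
Multiplying by $\pi_0/M$ and using $\pi_0\Pi=1-\pi_0$ gives (i).

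Take $\eta\le1$, $A$ and $\sigma$ as in lemma 5.3, and fix $t$. The odds are $P_0$-martingales, so the probability that $\sigma\le t$ with highest odds at least $A$ is at most $\sum_i\ell_i/A$. If instead $\sigma\le t$ with all odds at most $\eta$, apply (6) to the continuation plan, with bound 1 on the odds. That plan is optimal. It starts from one of finitely many beliefs, so the $o(1)$ terms are uniform. We obtain
$$\limsup_{\varepsilon\to0}E_0\min\{S-S^*,1\}\le\frac Ct+\frac{\sum_i\ell_i}A+\frac{2C_1}\kappa\big((1+\eta)^n-1\big).$$
Let $t\to\infty$, and then $A\to\infty$ and $\eta\to0$. It follows that $S-S^*\to0$ in $P_0$-probability.

Put $v_a=X_a-\log\theta$, and $v_j=X_j-\log\zeta$ for $j\neq a$. Then
$$S-S^*=\Big(\Gamma_a-\min_i\Gamma_i\Big)+\sum_i\big(\psi(v_i)-\gamma(v_i)\big),$$
and every term is nonnegative. This proves (iii).

If $|v|\ge h$, moving $v$ a distance $h$ toward zero lowers $\psi$ by at least $\min\{\psi(h),\psi(-h)\}>0$, by convexity. So all $|v_i|<h$ with probability tending to one, which is the first claim in (ii). In particular, each $N_i\ge|X_i-x_i|/h$ diverges in probability. The strong law, applied to the sequence of signals about $i$, gives $(X_i-x_i)/N_i\to-I$ in probability. The second claim follows because $\log\theta=-\log L+O(1)$ and $\log\zeta=-L+O(1)$. □

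The two targets move at different speeds as research gets cheaper. This makes the role of fallback rotate among the alternatives.

**Corollary 5.1.** *In the setting of theorem 5.1, let $r$ be any alternative such that $\ell_j/\ell_r$ is not an integer power of $\lambda$ for any $j\ne r$. There is a sequence $\varepsilon\to0$ along which $P_0(a=r)\to1$ under any optimal plans. Along it, $r$ is chosen with unconditional probability at least $\pi_0-o(1)$.*

*Proof.* The function $\gamma$ is continuous, has period $h$, and vanishes only on $h\mathbb Z$. Let $\bar\gamma$ be its maximum. Choose values $L\to\infty$ with $x_r-\log\theta\in h\mathbb Z$. Increase each by at most $h$ so that $\gamma(x_r-\log\zeta)=\bar\gamma$. This changes $\log\theta$ by $o(1)$. Then $\Gamma_r\to-\bar\gamma$, while $\liminf\Gamma_j\ge\gamma(x_j-x_r)-\bar\gamma>-\bar\gamma$ for $j\ne r$. Apply theorem 5.1(iii). □

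## 6 An example

Take $\delta=0.98$ and $c=0.002$, as in the figures of ASM, so that $\kappa=1/11$. With two alternatives, the pivot is the belief $1/(1+\sqrt{11})\approx0.232$. The beliefs $(1/2,1/3)$ and $(2/13,1/12)$ are mirror images under theorem 4.1(iii). For every $q$ and every deadline, research is strictly worthwhile at both or at neither. When it is, the DM can optimally start with the top alternative at the first pair and with the second alternative at the other.

Now keep $\kappa=1/11$, remove the deadline, and let $q=0.7$ and $p=(0.03,0.02,0.01)$. No ratio of prior odds is an integer power of $7/3$, and $\pi_0>0.941$. By corollary 5.1, there are arbitrarily small costs at which every optimal plan chooses the first alternative with probability above $0.94$. There are others at which the same is true of the second alternative, and others at which it is true of the third. The corollary gives no rate, and the costs in question may be extremely small.

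## 7 Conclusions

With two alternatives, the direction of research follows an index that needs no knowledge of the deadline, and whose ranking does not depend on the quality of information. The resulting plan leaves one alternative alone once it is near odds $\sqrt\kappa$. With more alternatives and cheap research, setting aside a good one wastes much more time, so the fallback is first researched down to odds of order $1/\log(1/c)$. It still receives a vanishing share of the research. When nothing is good, the DM takes the alternative she has examined least.

The periodicity of the fallback index comes from the fact that all signals move log odds by the same amount, and we do not claim it for other information structures. We also leave open how a binding deadline changes the fallback when there are three or more alternatives.

## Appendix: Additional proofs

**Proof of lemma 3.1:**

Regret is nonnegative by (1). Consider researching every alternative $\lceil2L/(2q-1)^2\rceil$ times and choosing one with a majority of good news, if there is one. By Hoeffding's inequality, the error probability is at most $n/M$. The regret is thus at most $C\varepsilon L$, with $C$ independent of $p$. This proves (i).

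An optimal plan remains optimal after each history it can generate. By (1) and (i), each such continuation has $E[D]\le CL/\kappa$. Let $t=\lceil4CL/\kappa\rceil$. For small $\varepsilon$ we have $D\ge t/2$ on $\{T\ge t\}$, so each continuation lasts $t$ or more periods with probability at most $1/2$. Hence $P(T\ge mt)\le2^{-m}$ for all $m$. The plan is therefore regular, and $\{T>L^3\}$ contributes $o(1)$ to $J$.

On $\{T\le L^3\}$ we have $\delta^T\ge1-\varepsilon L^3$ and $D\ge(1-\varepsilon L^3)T$. So $\rho\ge(1-\varepsilon L^3)(J-o(1))$. Since $\rho=O(L)$, part (ii) follows. □

**Proof of lemma 4.1:**

Let $Z(p)=[p_1(1-p_1)p_2(1-p_2)]^{-1/2}$ and $U_k=Z\cdot(\kappa+(1-\kappa)W_k)$, so that $\Omega_k=U_k-U_0$. Bayes' rule gives $q_i^\pm Z(p)=\sqrt{q(1-q)}\,Z(p^{i\pm})$. Using $\kappa-(1-\kappa)c=\delta\kappa$, we get
$$Z(p)\big(\kappa+(1-\kappa)W_k^i(p)\big)=\beta\left[U_{k-1}(p^{i+})+U_{k-1}(p^{i-})\right].\tag{7}$$
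Also,
$$U_0=\frac{(\kappa+\ell_{[1]})(1+\ell_{[2]})}{\sqrt{\ell_1\ell_2}}=2\sqrt\kappa\cosh(hs/2)+\varphi(|d|),\qquad\varphi(u)=e^{hu/2}+\kappa e^{-hu/2}.$$

Researching 1 moves $(s,d)$ by $\pm(1,1)$, and researching 2 moves it by $\pm(1,-1)$. Substitute $U_{k-1}=U_0+\Omega_{k-1}$ in (7) and subtract $U_0(p)$. As $U_0$ is additively separable, its contribution is the same for both alternatives. Since $2\beta\cosh(h/2)=\delta$, that contribution is $f(s)+g(d)$, where
$$f(s)=-2(1-\delta)\sqrt\kappa\cosh(hs/2),$$
$$g(d)=-(1-\delta)\varphi(|d|)+2\beta(1-\kappa)\sinh\big(h(1-|d|)^+/2\big).$$
The stated properties follow, because $\kappa<1$ makes $\varphi$ strictly increasing on $[0,\infty)$. □

**Proof of lemma 4.2:**

We first check that the maps $u\mapsto u+1$ and $u\mapsto|u-1|$ preserve $\preceq$. Both preserve the relation $u'\equiv\pm u\pmod 2$, and the first is increasing. If $u\preceq u'$ and $u\ne u'$, then $u+u'\ge2$, so $|u-1|\le|u'-1|$.

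The lemma holds for $\Omega_0=0$. Suppose it holds for $\Omega_{k-1}$. Changing the sign of $s$ or $d$ exchanges the two expressions in lemma 4.1, so $\Omega_k$ is even in each argument. For $s,d\ge0$, inequality (4) for $\Omega_{k-1}$, applied to $|s-1|\preceq s+1$ and $|d-1|\preceq d+1$, shows that the first expression is the larger. So $\Omega_k=H^+$ on that quadrant, where
$$H(s,d)=f(s)+g(d)+\beta\left[\Omega_{k-1}(s+1,d+1)+\Omega_{k-1}(|s-1|,|d-1|)\right].\tag{8}$$
By the first paragraph, $H$ is nonincreasing along $\preceq$ and satisfies (4). Monotonicity passes to $H^+$.

Let $H_{00},H_{10},H_{01},H_{11}$ be the values of $H$ at $(s,d),(s',d),(s,d'),(s',d')$, and let $u=H_{10}-H_{11}\ge0$. Since $H_{00}\ge H_{01}+u$ and $H_{01}\ge H_{11}$, convexity of the positive part gives
$$H_{00}^+-H_{01}^+\ \ge\ (H_{01}+u)^+-H_{01}^+\ \ge\ (H_{11}+u)^+-H_{11}^+\ =\ H_{10}^+-H_{11}^+ .$$
This is (4) for $\Omega_k$. The case $k=\infty$ follows by taking limits, and (8) holds for it as well. □

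**Proof of lemma 4.3:**

The claim is vacuous for $k=0$. Otherwise keep the notation above, with $s'=s+2$ and $d'=d+2$. We have $H_{00}>0$. Since $f$ and $g$ are strictly decreasing, $H_{00}>\max\{H_{10},H_{01}\}$.

Suppose $H_{11}<0$. If $H_{10}$ and $H_{01}$ are both positive, their sum is at most $H_{00}+H_{11}<H_{00}$. If not, $H_{10}^++H_{01}^+<H_{00}$ directly. Either way (4) is strict.

Suppose $H_{11}\ge0$. Then $\Omega_k=H$ at all four points. Since $f(s+2)+g(d+2)<0$, equation (8) and monotonicity imply $\Omega_{k-1}(s+1,d+1)>0$. By (8), strictness of (4) for $\Omega_{k-1}$ at $(s+1,d+1)$ implies strictness for $\Omega_k$ at $(s,d)$. For finite $k$, induction finishes the proof.

For $k=\infty$, repeat this step along the diagonal. The bound $V\le1-\pi_0$ gives $\Omega_\infty\le\sqrt{\ell_{[2]}/\ell_{[1]}}\le1$. As $f\to-\infty$, we reach the case $H_{11}<0$ after finitely many steps. □

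For the next two proofs, let $b_\omega=L-(x_i-x_{[2]})^+$ if $\omega=e_i$, and let $b_\omega=L$ if $\omega$ has two or more good alternatives. By (2),
$$E_0\sum_{\omega\ne0}\Lambda^\omega b_\omega=\sum_{\omega\ne0}\ell^\omega b_\omega=L\Pi(x)-Q(x).\tag{9}$$
The definitions of $\theta$ and $\zeta$ give, for any final beliefs and choice,
$$\kappa\sum_i(x_i-X_i)+\Big[(n-2)L\Lambda_a+M\sum_{j\ne a}\Lambda_j\Big]=\kappa\Theta(x)+\kappa S.\tag{10}$$

**Proof of lemma 5.1:**

Let $C=4+\log A$. By (2), (3) and (9), $J-(L\Pi-Q)+C\Pi=E_0[\Psi]$, where
$$\Psi=\kappa\sum_i(x_i-X_i)+\sum_{\omega\ne0}\Lambda^\omega\Big[\sum_j\psi\big((1-2\omega_j)(X_j-x_j)\big)+M\mathbf 1\{\omega_a=0\}-b_\omega+C\Big].$$
It suffices to show that, uniformly in $(X,a)$,
$$\Psi\ge\kappa\Theta+\kappa\min\{S,S^*+1\}-o(1).\tag{11}$$

Pair each state $\omega\ne0$ having $\omega_a=0$ with the state $\omega+e_a$. This covers every nonzero state except $e_a$. The bracket is at least $M-L$ for $\omega$. For $\omega+e_a$ it is at least
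$$\psi(x_a-X_a)-L+C\ \ge\ X_a-L+3.$$
So the pair contributes at least $\Lambda^\omega M'$, where
$$M'=M-L+\min\{0,\Lambda_a(X_a-L+3)\}.$$
Since $z(\log z+3)\ge-e^{-4}$ for $z=\Lambda_a/M>0$, we have $M'\ge3M/4$ for small $\varepsilon$. If $\Lambda_a<L^2$, we also have $M'\ge M-2L^3$. Keeping only the pairs with $\omega=e_j$, we obtain
$$\Psi\ge\kappa\sum_i(x_i-X_i)+M'\sum_{j\ne a}\Lambda_j+\Lambda_a\Big[\psi(x_a-X_a)+\sum_{j\ne a}\psi(X_j-x_j)-b_{e_a}+C\Big].\tag{12}$$

Suppose first that $\Lambda_a\ge L^2$. Choose $j\ne a$ with $x_j\ge x_{[2]}$, and put $z=M\Lambda_j/\Lambda_a$. The bracket in (12) is at least
$$X_a-X_j-L+C-2\ \ge\ 2-\log z\ \ge\ 2-z/2.$$
Using $\kappa X_i\le\Lambda_i$ for all $i$,
$$\Psi\ge\kappa\sum_ix_i+\Lambda_a+(M/4-1)\sum_{i\ne a}\Lambda_i\ge L^2-O(1).$$
This implies (11), whose right side is $O(L)$.

Suppose instead that $\Lambda_a<L^2$. The bracket in (12) is at least $\sum_{j\ne a}(x_j-X_j-1)-L$. Applying $\log z\le z$ to $z=M\Lambda_j/(L\Lambda_a)$ gives
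$$-\Lambda_aX_j\ \ge\ \Lambda_a(L-3\log L)-M\Lambda_j/L .$$
Since $n\ge3$, there is a deterministic $\alpha=O(\log L/L)$ such that
$$\Psi\ge\kappa\sum_i(x_i-X_i)+(1-\alpha)\Big[(n-2)L\Lambda_a+M\sum_{j\ne a}\Lambda_j\Big].$$
The last bracket equals $\kappa(\Lambda_a/\theta+\sum_{j\ne a}\Lambda_j/\zeta)$. It is at most $2\kappa(S+n)$, because $e^v\le2\psi(v)+2$. By (10),
$$\Psi\ge\kappa\Theta+\kappa(1-2\alpha)S-2\kappa n\alpha.$$
This implies (11), since $S^*$ is bounded. □

**Proof of lemma 5.2:**

Let $r$ minimize $\Gamma_i$. Choose *floors* $\underline x_i\in x_i+h\mathbb Z$ so that $S=S^*$ when $a=r$ and $X=\underline x$. Then $\underline x_r=\log\theta+O(1)$, and $\underline x_j=\log\zeta+O(1)$ for $j\ne r$. Take $\varepsilon$ small enough that $\underline x_j<\underline x_r<x_{[n]}$ for $j\neq r$, that $L+\underline x_r>\max\{0,x_{[1]}\}$, and that all $b_\omega>0$.

A *test* is a pair $(i,z)$ with $z\in\{x_i,x_i-h,\dots\}$ and $z>\underline x_i$. For such a test let
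$$z^*=\max\big\{\min\{z,x_{[2]}\},\ \underline x_r\big\}.$$
Run the tests in decreasing order of $z$. Test $(i,z)$ researches $i$, whose log odds are then $z$, until they either fall to $z-h$ or reach at least $L+z^*$. In the second case the test is *passed*, and the plan chooses $i$. If no test is passed, the plan chooses $r$. This plan is regular.

Let $B_\omega=\sum_j(2\omega_j-1)(X_j-x_j)$. By (2), (3), (9) and $X_i\ge\underline x_i$,
$$J-(L\Pi-Q)\le\kappa\sum_i(x_i-\underline x_i)+E_0[Y],\qquad Y=\sum_{\omega\ne0}\Lambda^\omega\big[B_\omega-b_\omega+M\mathbf 1\{\omega_a=0\}\big].\tag{13}$$
Below, $C$ denotes constants depending only on $A$, $n$ and $q$.

Suppose test $(a,z)$ is passed. The order of the tests implies that, for $j\ne a$,
$$\min\{x_j,z-h\}\le X_j\le\min\{x_j,z^*\}.$$
Also $0\le X_a-x_a\le L+h-(x_a-x_{[2]})^+$. Hence $B_\omega-b_\omega\le n(x_{[1]}-z+h)$ for every $\omega\ne0$. Since $\Lambda_a\ge Me^{z^*}\ge1$, we have $\Lambda^\omega\le C\Lambda_a$ for all $\omega$, and $M\Lambda^\omega\le C\Lambda_a$ when $\omega\ne0$ and $\omega_a=0$. Thus
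$$Y\le C\Lambda_a(1+x_{[1]}-z).$$
The odds are a $P_0$-martingale during the test, so $E_0[\Lambda_i\mathbf 1\{(i,z)\text{ is passed}\}]\le e^z$. The levels $z$ lie in $n$ arithmetic progressions of step $h$, bounded above by $x_{[1]}$. Passed tests therefore contribute to $E_0[Y]$ at most
$$C\sum_{(i,z)}e^z(1+x_{[1]}-z)\ \le\ C\ell_{[1]}\ \le\ C\Pi .$$

Suppose no test is passed, so that $X=\underline x$ and $a=r$. For $\omega=e_r$ we have $\Lambda^\omega=O(1/L)$ and $B_\omega-b_\omega\le(n-2)L+O(1)$. For all other $\omega\ne0$ we have $\Lambda^\omega=O(1/M)$ and $B_\omega-b_\omega=O(L)$. If $\omega_r=0$ and two or more alternatives are good, then $\Lambda^\omega=O(1/M^2)$. So
$$Y\le(n-2)Le^{\underline x_r}+M\sum_{j\ne r}e^{\underline x_j}+o(1).$$
Substituting both bounds in (13), and applying (10) at $(X,a)=(\underline x,r)$, proves the lemma. □

**Proof of lemma 5.3:**

Fix $t$, and take $\varepsilon$ small enough that $T>t$ surely. Let $\nu=\min\{\sigma,t\}$. In this proof $X$ and $\Lambda$ denote the log odds and odds at date $\nu$. They take finitely many values, and $\eta/\lambda\le\Lambda_{[1]}\le\lambda A$. Constants $C$ may depend on $p,\eta,A$, but not on $t$ or $\varepsilon$.

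Let $J'$ be the value of $J$ for the continuation plan, with prior log odds $X$. By (2),
$$J=I\sum_\omega w_\omega\ell^\omega E_\omega\nu+E_0[J'].$$
Apply (5) to both $J$ and $J'$, with bound $\lambda A$ on the odds. We have $E_0\Pi(X)=\Pi(x)$ by (2), and $\Theta(x)-E_0\Theta(X)=IE_0\nu$ by (3). The terms in $L$ therefore cancel, and so does the term for $\omega=0$. This leaves
$$I\sum_i\ell_iE_{e_i}\nu\ \le\ E_0\big[\Lambda_{[1]}(X_{[1]}-X_{[2]})\big]+C+o(1).\tag{14}$$

By (2) and (3), the left side is at least $E_0\sum_i\Lambda_i\sum_{j\ne i}\psi(X_j-x_j)$. Keep only the terms in which $i$ is ranked first at date $\nu$, and $j$ is ranked second or last. These two choices of $j$ are distinct because $n\ge3$. The left side of (14) is then at least
$$E_0\Big[\Lambda_{[1]}\big\{(x_{[n]}-X_{[2]}-1)+(x_{[n]}-X_{[n]}-1)^+\big\}\Big].$$
The terms in $X_{[2]}$ cancel. The bounds on $\Lambda_{[1]}$ now give $E_0(x_{[n]}-X_{[n]}-1)^+\le C+o(1)$. By (3),
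$$I\,E_0\nu=\sum_iE_0[x_i-X_i]\le n\big(x_{[1]}-E_0X_{[n]}\big)\le C+o(1).$$
Finally, $P_0(\sigma>t)\le E_0\nu/t$. □
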